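# Sharp joint spectral radius margins for min–max regulation of polytopic Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean square stability of a Markov jump linear system with polytopic time-varying transition probabilities is usually certified by a joint spectral radius. That certificate covers transition matrices scheduled in advance, whereas min–max dynamic programming lets them react to the state. For every polytope containing an irreducible aperiodic matrix, we determine the worst factor $\Gamma$, over plants of all dimensions, by which this reaction can increase the mean square growth rate. The upper bound comes from Hölder's inequality, and the matching lower bound from plants that recognize random tree codes. If in addition the rows vary independently, $\Gamma$ is given by a Perron eigenvalue formula and is at most $\sqrt N$ for $N$ modes; this bound is attained whenever $N$ is a square. With positive definite control weights, stabilizability and detectability with joint spectral radius below $1/\Gamma$ guarantee exponential convergence of the min–max costs. Neither threshold can be raised. Except for two degenerate families, the polytopes considered have $\Gamma>1$, so the usual threshold $1$ is insufficient.

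## I. INTRODUCTION

The classical theory of Markov jump linear systems (MJLSs) takes the transition probability matrix (TPM) as given [2]. The polytopic time-inhomogeneous (PTI) model asks only that the TPM remain in a known polytope. When the TPM follows an arbitrary deterministic schedule, mean square stability has two exact characterizations: the linear matrix inequalities of Lutz and Stilwell [3], and the joint spectral radius (JSR) test of Zacchia Lun, D'Innocenzo and Di Benedetto [4].

Zacchia Lun, Abate and D'Innocenzo [1] use the JSR test to define stabilizability and detectability. Under these hypotheses they state that the costs of a min–max Bellman recursion stay bounded and converge to a value given by coupled algebraic Riccati equations (CAREs). Two different adversaries meet in that statement. The one in the hypotheses fixes the TPMs in advance, while the one in the recursion sees the state. We ask how large a JSR can be allowed in the hypotheses if the recursion is to converge for every plant.

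It is known that such adversaries differ. The distinction appears in robust dynamic programming [5], dynamic risk measurement [6] and imprecise Markov models [7], and the reactive adversary with two modes is essentially the source of Santha and Vazirani [8]. The closest quantitative work we know is by Iancu, Petrik and Subramanian [9]. They study the best multiplicative factor between a nested and a static risk measure on a finite tree, prove that computing it is NP-hard in general, and treat Average Value at Risk in detail. An elementary change of measure bounds our factor by the number of vertices. We know of no earlier determination of its exact value.

For a polytope $\mathcal P$ of TPMs on $N$ modes, let $\Gamma(\mathcal P)$ be the worst ratio of the two growth rates over plants of all dimensions. When $\mathcal P$ contains an irreducible aperiodic matrix, we prove the following.

1. $\Gamma$ is the limit of explicit finite optimization problems, with an explicit error bound. If the rows vary independently, or are all equal, a single such problem gives $\Gamma$.
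2. In those two cases $\Gamma\le\sqrt N$, and an interval polytope attains this bound when $N$ is a square. General polytopes can have $\Gamma=N-1$.
3. $\Gamma=1$ exactly when the TPM is known or every possible transition can be forced.
4. With positive definite control weights, $1/\Gamma$ is the exact JSR threshold in both the stabilizability and the detectability hypothesis.

In particular, for the costs generated by the recursion in [1], Lemma 1 and Theorem 2 of that paper fail for some plant on every polytope with $\Gamma>1$.

Section II sets up the problem, Section III determines $\Gamma$, and Section IV evaluates it. Section V derives the thresholds for regulation, and Section VI works through a two-mode example.

### A. Notation

All matrices are real, $\|\cdot\|$ is the Euclidean norm, and $\rho$ is the spectral radius. For $h\ge0$ on a finite set $\mathbb A$ and $0<s\le1$, put $\|h\|_{1/s,\mathbb A}=(\sum_{a\in\mathbb A}h(a)^{1/s})^s$. Logarithms are natural, and $H$ denotes entropy. We use Gibbs' formula

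$$\log\|h\|_{1/s,\mathbb A}=\max\big\{sH(a)+\mathbb E\log h(a)\big\},\tag{1}$$

where the maximum is over the laws of a random element $a$ of the support of $h$.

We also use Sion's minimax theorem [10] in the following form. Let a real function be continuous and concave in $\tau$ on a compact convex set, and continuous and convex in $q$ on a convex set. Then $\inf_q\sup_\tau=\sup_\tau\inf_q$.

## II. PROBLEM STATEMENT

A *plant* is a system

$$x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\qquad z_k=C_{\theta_k}x_k+D_{\theta_k}u_k,$$

with modes $\theta_k\in\mathbb M=\{1,\dots,N\}$, such that $C_i^\top D_i=0$ and $D_i^\top D_i\succ0$ for all $i$. The initial condition is deterministic. A controller chooses $u_k$ as a function of $x_0,\theta_0,\dots,\theta_k$.

### A. Polytopic model

**Assumption 1.** Given the past, $\theta_{k+1}$ is drawn from row $\theta_k$ of a matrix in a polytope $\mathcal P$ of TPMs, whose extreme points are $P_v=[p^{(v)}_{ij}]$, $v=1,\dots,V$.

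Assumption 1 holds throughout. The next one is used only where stated.

**Assumption 2.** $\mathcal P$ contains an irreducible aperiodic matrix.

Let $b_{ij}=\max_vp^{(v)}_{ij}$, and let $\varepsilon$ be the smallest positive $b_{ij}$. A *path* of length $T$ is a sequence $w=(w_0,\dots,w_T)$ of modes with

$$b(w):=\prod_{k<T}b_{w_kw_{k+1}}>0.$$

The paths of length $T$ from $i$ form the set $\mathbb W_T(i)$. A path is *closed at $o$* if $w_0=w_T=o$. Under Assumption 2 we fix an integer $\ell$ such that every ordered pair of modes is joined by a path of length exactly $\ell$.

### B. Schedules and strategies

A *schedule* is a sequence $\mathbf v=(v_0,\dots,v_{T-1})$ of vertex indices. A *strategy* $\sigma$ assigns a vertex index to each path of length less than $T$. Given $w_0$, they induce the laws

$$\nu_{\mathbf v}(w)=\prod_{k<T}p^{(v_k)}_{w_kw_{k+1}},\qquad \mu_\sigma(w)=\prod_{k<T}p^{(\sigma(w_0,\dots,w_k))}_{w_kw_{k+1}}.$$

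An expectation is affine in each individual choice, so restricting to vertices does not change its maximum. For a fixed controller and initial state, $x_k$ is a function of the past modes. Strategies therefore cover state-dependent TPMs. Note also that

$$b(w)=\max_{\mathbf v}\nu_{\mathbf v}(w).\tag{2}$$

For $\mathbf A=(A_i)_{i=1}^N$ and $x_{k+1}=A_{\theta_k}x_k$, define the growth rates

$$\hat\rho(\mathbf A)=\lim_{T\to\infty}\Big(\max_{\|x_0\|=1,\,\theta_0,\,\mathbf v}\mathbb E_{\mathbf v}\|x_T\|^2\Big)^{1/T},\qquad \rho_{\rm f}(\mathbf A)=\lim_{T\to\infty}\Big(\max_{\|x_0\|=1,\,\theta_0,\,\sigma}\mathbb E_\sigma\|x_T\|^2\Big)^{1/T}.$$

Both maxima are submultiplicative in $T$, so the limits exist and equal the infima over $T$. Multiplying $\mathbf A$ by $c$ multiplies both rates by $c^2$.

Exponential mean square stability under all schedules holds exactly when the matrices $(P_v^\top\otimes I)\bigoplus_i(A_i\otimes A_i)$ have JSR below one [4], [1, Sec. III]. By scaling, $\hat\rho(\mathbf A)$ is that JSR.

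**Definition 1.** The *gap* $\Gamma=\Gamma(\mathcal P)$ is the least constant such that $\rho_{\rm f}(\mathbf A)\le\Gamma\hat\rho(\mathbf A)$ for every $\mathbf A$ of every dimension.

Taking $A_i=I$ shows that $\Gamma\ge1$.

### C. Finite-horizon min–max control

For a function $F$ of state and mode, put $(\mathcal E_iF)(y)=\max_v\sum_jp^{(v)}_{ij}F(y,j)$. Given terminal weights $Z_i\succeq0$, the recursion [1, (6)–(7)] is $J_0(x,i)=x^\top Z_ix$ and

$$J_{T+1}(x,i)=\min_u\big\{\|C_ix\|^2+\|D_iu\|^2+(\mathcal E_iJ_T)(A_ix+B_iu)\big\}.\tag{3}$$

By induction, $J_T(\cdot,i)$ is nonnegative, convex, even and homogeneous of degree two, so it is the square of a seminorm. The minimum is attained because $D_i^\top D_i\succ0$. Backward induction identifies $J_T$ with the optimal $T$-step cost against all strategies.

Our problem is to compute $\Gamma$, and to find the weakest JSR thresholds under which (3) converges for every plant.

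## III. THE EXACT GAP

A *mixture* of length $T$ is a convex combination $\nu$ of the laws $\nu_{\mathbf v}$ that is positive on every path of length $T$.

**Definition 2.** For $0<s\le1$ and a mixture $\nu$ of length $T$, let

$$\gamma_T(s,\nu)=\max_{i,\sigma}\left\|\frac{\mu_\sigma}{\nu^{1-s}b^s}\right\|_{1/s,\mathbb W_T(i)},\qquad \gamma_T=\inf_{s,\nu}\gamma_T(s,\nu).$$

The denominator combines two ways to imitate a strategy without observing anything. One can draw a schedule at random, which gives $\nu$, or bet on a single path, which gives $b$. We will show that, on the worst plants, schedules can do no better than these two options.

**Lemma 1.** For every initial mode $i$ and every $f\ge0$ on $\mathbb W_T(i)$,

$$\max_\sigma\mathbb E_\sigma f\le\gamma_T\max_{\mathbf v}\mathbb E_{\mathbf v}f.\tag{4}$$

Moreover, $\Gamma^T\le\gamma_T$ for all $T\ge1$.

*Proof.* Put $h=\mu_\sigma/(\nu^{1-s}b^s)$. Hölder's inequality gives

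$$\sum_w\mu_\sigma f=\sum_wh\,(\nu f)^{1-s}(bf)^s\le\|h\|_{1/s,\mathbb W_T(i)}\Big(\sum_w\nu f\Big)^{1-s}\Big(\max_wbf\Big)^s.$$

Both $\sum\nu f$ and $\max bf$ are at most $\max_{\mathbf v}\mathbb E_{\mathbf v}f$, the latter by (2). This proves (4).

Concatenating two independent random schedules gives a mixture $\nu\otimes\nu'$. The continuation of a strategy after any path is again a strategy. Summing first over the second block therefore gives

$$\gamma_{T+T'}(s,\nu\otimes\nu')\le\gamma_T(s,\nu)\,\gamma_{T'}(s,\nu').$$

Hence $\limsup_n\gamma_n^{1/n}\le\gamma_T(s,\nu)^{1/T}$ for all $s,\nu$. Apply (4) at horizon $n$ with $f=\|x_n\|^2$, and let $n\to\infty$. ∎

The lower bound needs plants. The next lemma builds one from any set of closed paths.

**Lemma 2.** If $\mathcal C$ is a nonempty set of paths of length $n$ closed at $o$, then

$$\Gamma^n\ge\frac{\max_\sigma\mu_\sigma(\mathcal C)}{\max_{\mathbf v}\nu_{\mathbf v}(\mathcal C)}.$$

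*Proof.* Take an orthonormal basis $e_\omega$ indexed by the words $\omega=(w_0,\dots,w_{k-1})$ with $w\in\mathcal C$ and $0\le k<n$. Define

$$A_je_\omega=\begin{cases}e_{\omega j}&\text{if }\omega j\text{ is an index word},\\ e_\emptyset&\text{if }\omega jo\in\mathcal C,\\ 0&\text{otherwise.}\end{cases}$$

Note that $A_je_\emptyset\ne0$ exactly when $j=o$. Suppose $x_t=e_\emptyset$ and $k\ge1$. Then $\|x_{t+kn+1}\|=1$ if all the segments $(\theta_{t+rn},\dots,\theta_{t+(r+1)n})$, $0\le r<k$, belong to $\mathcal C$. Otherwise $x_{t+kn+1}=0$.

Under a schedule, the Markov property bounds the probability of survival by $(\max_{\mathbf v}\nu_{\mathbf v}(\mathcal C))^k$. Every basis vector becomes $e_\emptyset$ or $0$ at a deterministic time less than $n$. By linearity, $\hat\rho(\mathbf A)^n\le\max_{\mathbf v}\nu_{\mathbf v}(\mathcal C)$.

Starting from $(e_\emptyset,o)$ and restarting $\sigma$ every $n$ steps gives $\rho_{\rm f}(\mathbf A)^n\ge\mu_\sigma(\mathcal C)$. ∎

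The strategy in this proof is a time-invariant function of state and mode: at $(e_\omega,j)$ it selects $\sigma(\omega j)$.

The main step is to construct sets $\mathcal C$ on which Hölder's inequality is asymptotically tight.

**Lemma 3.** Suppose the set $\mathbb A$ of paths of length $n$ closed at $o$ is nonempty. Then

$$\Gamma^n\ge\gamma^\circ:=\inf_{s,\nu}\max_\sigma\left\|\frac{\mu_\sigma}{\nu^{1-s}b^s}\right\|_{1/s,\mathbb A}.$$

*Proof.* **Step 1: duality.** Let $\tau$ range over the laws of a pair $(\sigma,a)$, where $\sigma$ is a strategy of length $n$, $a\in\mathbb A$ and $\mu_\sigma(a)>0$. Put $L(\tau)=\sup_\nu\mathbb E\log\nu(a)$.

The function $L$ is finite and convex. It is also continuous: restricting to mixtures $(1-\delta)\nu+\delta\nu_0$, with $\nu_0$ fixed, gives a Lipschitz function within $-\log(1-\delta)$ of $L$.

By (1),

$$\log\gamma^\circ=\inf_s\inf_\nu\max_\tau\big\{sH(a|\sigma)+\mathbb E\log\mu_\sigma(a)-s\mathbb E\log b(a)-(1-s)\mathbb E\log\nu(a)\big\}.$$

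The expression is concave in $\tau$ and convex in $\nu$, so $\inf_\nu$ and $\max_\tau$ can be exchanged. The result is concave in $\tau$ and affine in $s$, so $\inf_s$ and $\max_\tau$ can be exchanged as well. Thus $\log\gamma^\circ=\max_\tau g(\tau)$, where

$$g(\tau)=H(a|\sigma)+\mathbb E\log\mu_\sigma(a)-\max\big\{\mathbb E\log b(a),\;H(a|\sigma)+L(\tau)\big\}.$$

By continuity it suffices to prove $\Gamma^n\ge e^{g(\tau)}$ for rational $\tau$.

**Step 2: one block.** Take $m$ such that $m\tau$ has integer entries, and let $t$ be the law of $a$. Let $\mathbb Y\subseteq\mathbb A^m$ consist of the sequences with empirical law $t$, regarded as closed paths of length $nm$.

A *label* $\xi$ is a sequence of $m$ strategies whose empirical law is the $\sigma$-marginal of $\tau$. Let $S(\xi)\subseteq\mathbb Y$ consist of the sequences whose joint empirical law with $\xi$ is $\tau$. Its size $R$ does not depend on $\xi$, and Stirling's formula gives

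$$R=e^{mH(a|\sigma)+o(m)},\qquad|\mathbb Y|=e^{mH(a)+o(m)}.$$

Playing the strategies in $\xi$ consecutively gives each $y\in S(\xi)$ probability $\alpha=e^{m\mathbb E\log\mu_\sigma(a)}$. A schedule gives each $y\in\mathbb Y$ probability at most $\beta=e^{m\mathbb E\log b(a)}$.

We claim that every schedule of length $nm$ satisfies

$$\nu_{\mathbf v}(\mathbb Y)\le e^{m(H(a)+L(\tau))}.\tag{5}$$

Let $\nu_1,\dots,\nu_m$ be the laws of its $m$ pieces, and let $\bar\nu$ be their average. We may assume $\bar\nu>0$ on the support of $t$, since otherwise $\nu_{\mathbf v}(\mathbb Y)=0$. Put $c=t/\bar\nu$ on that support and $c=0$ elsewhere. The arithmetic–geometric mean inequality gives

$$\nu_{\mathbf v}(\mathbb Y)\,e^{m\mathbb E\log c(a)}\le\prod_{r=1}^m\sum_a\nu_r(a)c(a)\le\Big(\sum_a\bar\nu(a)c(a)\Big)^m=1.$$

Since $\bar\nu$ is a limit of mixtures, $\mathbb E\log\bar\nu(a)\le L(\tau)$, and (5) follows.

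If $\xi$ is a uniformly random label, permutation symmetry shows that each $y\in\mathbb Y$ lies in $S(\xi)$ with probability $R/|\mathbb Y|$. Consequently

$$\mathbb E_\xi\,\nu_{\mathbf v}(S(\xi))\le\kappa:=\frac R{|\mathbb Y|}\,e^{m(H(a)+L(\tau))}.\tag{6}$$

With $\lambda=\max\{\beta,\kappa\}$, we have

$$R\alpha/\lambda=e^{mg(\tau)+o(m)}.\tag{7}$$

**Step 3: a random tree.** Fix $d\ge2$. Attach an independent uniform label $\xi(y_1,\dots,y_r)$ to every element of $\mathbb Y^r$, $0\le r<d$. Define

$$\mathcal C=\big\{(y_1,\dots,y_d):\ y_{r+1}\in S(\xi(y_1,\dots,y_r))\text{ for }0\le r<d\big\}.$$

For every labelling, the strategy that follows the labels gives $\mathcal C$ probability $(R\alpha)^d$.

To control schedules we use a simple form of Rosenthal's inequality [11]. Write $\|X\|_m=(\mathbb EX^m)^{1/m}$. For independent bounded $X_y\ge0$,

$$\Big\|\sum_yX_y\Big\|_m\le m\max\Big\{\sum_y\mathbb EX_y,\ \Big(\sum_y\mathbb EX_y^m\Big)^{1/m}\Big\}.\tag{8}$$

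Indeed, let $M$ be the maximum on the right. Hölder's inequality gives $\sum_y\mathbb EX_y^j\le M^j$ for $1\le j\le m$. Expand the $m$th moment and group its terms by which indices coincide. There are at most $m^m$ such patterns, and each contributes at most $M^m$.

Fix a schedule of length $nmd$. For a node at depth $d-r$, let $Y_r$ be the probability that the last $r$ blocks of the schedule give to the continuations allowed by the labels. Then $Y_0=1$, $Y_1\le1$, $Y_d=\nu_{\mathbf v}(\mathcal C)$, and

$$Y_r=\sum_{y\in S(\xi)}\nu'(y)\,Y_{r-1}^{(y)}.$$

Here $\xi$ is the node's label and $\nu'$ is the law of the next block. The variables $Y^{(y)}_{r-1}$ are independent copies of $Y_{r-1}$, and are independent of $\xi$. By (6), $\mathbb EY_r\le\lambda^r$.

Apply (8) conditionally on $\xi$. Since $\sum_y\nu'(y)\le1$, $\nu'(y)\le\lambda$ and $R^{1/m}\le|\mathbb A|$, we obtain

$$\|Y_r\|_m\le m\max\big\{\lambda^{r-1},\ |\mathbb A|\,\lambda\,\|Y_{r-1}\|_m\big\}.$$

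Induction from $Y_1\le1$ gives $\|Y_d\|_m\le(m|\mathbb A|\lambda)^{d-1}$.

**Step 4: all schedules at once.** Sum the $m$th moments over the $V^{nmd}$ schedules. It follows that some labelling satisfies

$$\max_{\mathbf v}\nu_{\mathbf v}(\mathcal C)\le V^{nd}(m|\mathbb A|\lambda)^{d-1}.$$

Lemma 2 now yields

$$\Gamma^{nmd}\ge\frac{(R\alpha)^d}{V^{nd}(m|\mathbb A|\lambda)^{d-1}}.$$

Taking $d$th roots and letting $d\to\infty$ gives $\Gamma^{nm}\ge R\alpha/(V^nm|\mathbb A|\lambda)$. Taking $m$th roots and letting $m\to\infty$ gives $\Gamma^n\ge e^{g(\tau)}$, by (7). ∎

The counting in Step 2 is the standard method of types [12], and the use of random labels is related to soft covering [13]. We can now state the main result.

**Theorem 1.** Under Assumption 2, for every $T\ge1$,

$$\Gamma^T\le\gamma_T\le(\Gamma/\varepsilon)^{2\ell}\,\Gamma^T.\tag{9}$$

In particular, $\Gamma=\lim_T\gamma_T^{1/T}=\inf_T\gamma_T^{1/T}$.

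*Proof.* The first inequality is Lemma 1. For the second, fix a mode $o$, and fix paths of length $\ell$ from $o$ to each mode and from each mode to $o$. They extend each path $w$ of length $T$, injectively, to a path $\tilde w$ of length $n=T+2\ell$ closed at $o$.

Given a mixture $\tilde\nu$ of length $n$, keep only the middle $T$ entries of its random schedule. The resulting $\nu$ satisfies $\nu(w)\ge\tilde\nu(\tilde w)>0$, so it is a mixture. Also $b(w)\ge b(\tilde w)$.

Given $i$ and $\sigma$, let $\tilde\sigma$ maximize the probability of each transition on the fixed path from $o$ to $i$, then play $\sigma$, and then maximize each transition on the fixed path back to $o$. For $w\in\mathbb W_T(i)$ we have $\mu_{\tilde\sigma}(\tilde w)\ge\varepsilon^{2\ell}\mu_\sigma(w)$.

These inequalities give $\gamma^\circ\ge\varepsilon^{2\ell}\gamma_T$, and Lemma 3 gives $\Gamma^{T+2\ell}\ge\gamma^\circ$. ∎

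The function $f$ in (4) is arbitrary. Under Assumption 2, strategies therefore gain at most a constant times $\Gamma^T$ over schedules for nonlinear plants and controllers too. Linear plants already show that the base $\Gamma$ cannot be lowered.

## IV. EVALUATION OF THE GAP

Let $\mathcal P_i$ be the set of $i$th rows of the matrices in $\mathcal P$. We call $\mathcal P$ *rectangular* if $\mathcal P=\prod_i\mathcal P_i$, as happens for interval bounds on the transition probabilities. We call it *memoryless* if each $P_v$ has all its rows equal to one vector $p^{(v)}$, as for Bernoulli packet losses. Let $\mathcal P^+$ consist of the $Q\in\mathcal P$ with $q_{ij}>0$ whenever $b_{ij}>0$.

A law $\tau$ of a triple $(i,v,j)$ is *stationary* if $p^{(v)}_{ij}>0$ on its support and $i$ and $j$ have the same marginal. For such a law, put

$$L_1(\tau)=\sum_i\max_{q\in\mathcal P_i}\sum_j\tau(i,j)\log q_j,$$

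$$\Psi(s,\tau)=sH(j|i,v)+\mathbb E\log p^{(v)}_{ij}-s\,\mathbb E\log b_{ij}-(1-s)L_1(\tau).$$

**Lemma 4.** Under Assumption 2, $\log\Gamma\ge\inf_{0<s\le1}\sup_\tau\Psi(s,\tau)$, where $\tau$ ranges over stationary laws.

*Proof.* Fix $s$, $\tau$ and a mixture $\nu$ of length $T$. Draw $w_0$ from the $i$-marginal of $\tau$. Independently at every path $(w_0,\dots,w_k)$, draw the value of a strategy $\sigma$ from $\tau(v\mid i=w_k)$, choosing it arbitrarily if this conditional law is undefined. Then generate $w_{k+1}$ from $\tau(j\mid i=w_k,\,v=\sigma(w_0,\dots,w_k))$.

Each resulting triple has law $\tau$, and $w$ alone is a Markov chain with kernel $\tau(j|i)$. Apply (1) conditionally on $(w_0,\sigma)$ and average:

$$\log\gamma_T(s,\nu)\ge T\big[sH(j|i,v)+\mathbb E\log p^{(v)}_{ij}-s\mathbb E\log b_{ij}\big]-(1-s)\mathbb E\log\nu(w).$$

Under $\nu$, the conditional law of $w_{k+1}$ given $w_0,\dots,w_k$ is a convex combination of rows, so it lies in $\mathcal P_{w_k}$. Factoring $\nu(w)$ into these conditional probabilities gives $\mathbb E\log\nu(w)\le TL_1(\tau)$. Hence $\log\gamma_T(s,\nu)\ge T\Psi(s,\tau)$, and Theorem 1 completes the proof. ∎

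For $Q\in\mathcal P^+$, let $M_v(s,Q)$ be the $N\times N$ matrix with entries

$$M_v(s,Q)_{ij}=\left(\frac{p^{(v)}_{ij}}{q_{ij}^{1-s}\,b_{ij}^s}\right)^{1/s}$$

where $b_{ij}>0$, and zero elsewhere.

**Theorem 2.** Suppose Assumption 2 holds.

(a) If $\mathcal P$ is rectangular, then

$$\Gamma=\inf_{0<s\le1}\ \inf_{Q\in\mathcal P^+}\ \max_v\ \rho\big(M_v(s,Q)\big)^s.\tag{10}$$

(b) If $\mathcal P$ is memoryless and $b_j=\max_vp^{(v)}_j$, then

$$\Gamma=\gamma_1=\inf_{0<s\le1}\ \inf_q\ \max_v\left\|\frac{p^{(v)}}{q^{1-s}b^s}\right\|_{1/s,\mathbb M},\tag{11}$$

where $q$ ranges over the positive vectors in $\operatorname{conv}\{p^{(v)}\}$.

*Proof.* (a) Fix $s$ and $Q$. Drawing vertices independently with mean $Q$ gives the mixture $\nu(w)=\prod_kq_{w_kw_{k+1}}$. By backward induction,

$$\gamma_T(s,\nu)^{1/s}=\max_i(\mathcal M^T\mathbf 1)_i,\qquad(\mathcal Mh)_i:=\max_v(M_vh)_i.$$

The family $\{M_v\}$ is closed under exchanging corresponding rows. One member therefore attains all the row maxima at each step, and $\mathcal M^T\mathbf 1=M_{v_1}\cdots M_{v_T}\mathbf 1$ for some indices. The JSR of a finite family of nonnegative matrices closed under such exchanges equals the largest spectral radius of a member [14]. With Lemma 1, this proves "$\le$" in (10).

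For the converse, define

$$\Phi(Q,\tau)=sH(j|i,v)+s\,\mathbb E\log M_v(s,Q)_{ij}.$$

Rectangularity gives $\Psi(s,\tau)=\inf_{Q\in\mathcal P^+}\Phi(Q,\tau)$. Since $\Phi$ is convex in $Q$ and concave in $\tau$, Sion's theorem gives $\sup_\tau\Psi=\inf_Q\sup_\tau\Phi$.

Given $Q$ and $v$, take an irreducible diagonal block of $M_v$ with spectral radius $\rho(M_v)>0$ and positive right eigenvector $h$. Let $\tau$ keep $v$ constant, and let $(i,j)$ be a stationary transition of the kernel $(M_v)_{ij}h_j/(\rho(M_v)h_i)$ on that block. The terms $\log h$ cancel by stationarity, so $\Phi(Q,\tau)=s\log\rho(M_v)$. Lemma 4 gives "$\ge$".

(b) Lemma 1 gives "$\le$". For the converse, take any law of $(v,j)$ with $p^{(v)}_j>0$ on its support, and let $i$ be an independent copy of $j$. This triple is stationary, and

$$\Psi=\inf_q\Big\{sH(j|v)+\mathbb E\log\frac{p^{(v)}_j}{q_j^{1-s}b_j^s}\Big\}.$$

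Maximize over the law of $(v,j)$, exchange the maximum and infimum by Sion's theorem, and apply (1) and Lemma 4. ∎

The next theorem describes how large the gap can be and when it disappears.

**Theorem 3.**

(a) Every polytope has $\Gamma\le\min\{N,V\}$. For each $N\ge3$, some polytope satisfying Assumption 2 has $\Gamma=V=N-1$.

(b) Every rectangular or memoryless polytope has $\Gamma\le\sqrt N$. For an integer $1\le k\le N$, the rectangular polytope of all TPMs with entries at most $1/k$ has $\Gamma=\min\{k,N/k\}$.

(c) Under Assumption 2, $\Gamma=1$ if and only if $V=1$ or every $b_{ij}$ belongs to $\{0,1\}$.

*Proof.* All the upper bounds use $\Gamma\le\gamma_1$. Let $\bar Q=V^{-1}\sum_vP_v$.

(a) Taking $s=1$ gives $\gamma_1\le N$. Taking $\nu=\bar Q$ and $s\to0$ gives $\gamma_1\le V$.

For $v<N$, let rows $v$ and $N$ of $P_v$ be uniform on $\{1,\dots,N-1\}$, and let its other rows lead to $N$ with probability one. Take the scalars $A_i=1$ for $i<N$ and $A_N=0$. The strategy $v=\theta_k$ avoids mode $N$ forever, so $\rho_{\rm f}=1$. A schedule avoids it only while $v_k=\theta_k$, so $\hat\rho=1/(N-1)$.

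For (b) and (c) we need a lower bound. Under Assumption 2, $\bar Q$ has a positive stationary vector $\pi$. Take $\tau(i,v,j)=\pi_ip^{(v)}_{ij}/V$. Then $H(j|i,v)=-\mathbb E\log p^{(v)}_{ij}$ and $L_1(\tau)=\mathbb E\log\bar q_{ij}$. Lemma 4 gives

$$\log\Gamma\ge\min\Big\{\mathbb E\log\frac{p^{(v)}_{ij}}{\bar q_{ij}},\ \mathbb E\log\frac1{b_{ij}}\Big\}.\tag{12}$$

(b) In this part, sums run over the $j$ with $b_{ij}>0$. Choose row $i$ of $Q$ to maximize $\sum_j\log q_{ij}$ over $\mathcal P_i$. The maximizer is unique, so $Q\in\mathcal P^+$ in both cases. First-order optimality gives $\sum_jp^{(v)}_{ij}/q_{ij}\le N$. With $s=1/2$,

$$\gamma_1^2\le\max_{i,v}\sum_j\frac{(p^{(v)}_{ij})^2}{q_{ij}b_{ij}}\le\max_{i,v}\sum_j\frac{p^{(v)}_{ij}}{q_{ij}}\le N.$$

In the stated example, the extreme rows are uniform on $k$-element sets, $b_{ij}=1/k$ and $\bar q_{ij}=1/N$. Thus $\gamma_1(s,\bar Q)=k^s(N/k)^{1-s}$, whose infimum is $\min\{k,N/k\}$. Inequality (12) gives the same value as a lower bound.

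(c) If $V=1$, use (a). If every $b_{ij}$ is $0$ or $1$, then $s=1$ gives $\gamma_1\le1$.

Conversely, the first term in (12) is an average of relative entropies, and is positive when $V>1$. The second is positive when some $b_{ij}$ lies in $(0,1)$. ∎

The gap is thus not monotone in the polytope. In (b), it equals one both for a known TPM ($k=N$) and for a completely unknown TPM ($k=1$), and peaks in between.

## V. STABILIZABILITY AND DETECTABILITY MARGINS

**Definition 3.** Let $0<r\le1$. A plant is *$r$-stabilizable* if $\hat\rho((A_i+B_iK_i)_i)<r$ for some gains $K_i$. It is *$r$-detectable* if $\hat\rho((A_i+G_iC_i)_i)<r$ for some gains $G_i$.

The hypotheses of [1] are the case $r=1$. A stabilizing solution in the sense of [1, Definition 1] consists, up to removal of dominated solutions, of a positive semidefinite solution of the CAREs at each vertex whose closed loop has JSR below one.

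**Theorem 4.** Let $\mathcal P$ be any polytope of TPMs.

(a) For every $(1/\Gamma)$-stabilizable and $(1/\Gamma)$-detectable plant there is a function $J_\infty$, independent of the terminal weights, such that

$$|J_T(x,i)-J_\infty(x,i)|\le c\,\zeta^T\|x\|^2.$$

Here $c<\infty$ and $\zeta<1$ do not depend on $T$, $x$ or $i$.

(b) If $1/\Gamma<r\le1$, there is a plant that is $r$-stabilizable and $r'$-detectable for every $r'\in(0,1]$, for which $\max_{\|x\|=1,i}J_T(x,i)$ grows exponentially.

(c) If $1/\Gamma<r\le1$, there is a plant that is $r$-detectable and $r'$-stabilizable for every $r'\in(0,1]$, for which $J_T\equiv0$ when $Z_i=0$, but $J_T$ does not converge pointwise to zero when $Z_i=I$.

The plants in (b) and (c) admit stabilizing solutions of the CAREs in the sense of [1].

*Proof.* (a) Write $J_T^0$ for the costs with zero terminal weights. They are nondecreasing in $T$. By Definition 1, the stabilizing gains give a closed loop with $\rho_{\rm f}<1$. Hence $J^0_T\le J_T\le c_1\|x\|^2$ for all $T$. Set $J_\infty=\lim J^0_T$.

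We adapt the detectability argument of Grimm, Messina, Tuna and Teel [15]. For $F_i=A_i+G_iC_i$, Definition 1 lets us choose $\rho_{\rm f}(\mathbf F)<\lambda_0<\lambda_1<1$. With $y_{k+1}=F_{\theta_k}y_k$ and $(y_0,\theta_0)=(x,i)$, define

$$W(x,i)=\sup_\sigma\sum_{k\ge0}\lambda_0^{-k}\,\mathbb E_\sigma\|y_k\|^2.$$

Both $W(\cdot,i)$ and $\mathcal E_iW$ are squares of norms, and $(\mathcal E_iW)(F_ix)\le\lambda_0W(x,i)$.

Now $A_ix+B_iu=F_ix+(B_iu-G_iC_ix)$. Since $D_i^\top D_i\succ0$, the squared norm of the last term is at most a constant times $\|C_ix\|^2+\|D_iu\|^2$. Use the triangle and Young inequalities, and multiply $W$ by a small positive constant. This gives

$$(\mathcal E_iW)(A_ix+B_iu)\le\lambda_1W(x,i)+\|C_ix\|^2+\|D_iu\|^2.\tag{13}$$

Let $U_T=J^0_T+W$, and choose $\eta\in(0,1]$ with $W\ge\eta U_T$ for all $T$. If $u$ is optimal for $J^0_{T+1}(x,i)$, then (3), (13) and subadditivity of $\mathcal E_i$ give

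$$(\mathcal E_iU_T)(A_ix+B_iu)\le J^0_{T+1}(x,i)+\lambda_1W(x,i)\le\zeta\,U_{T+1}(x,i),$$

where $\zeta=1-(1-\lambda_1)\eta$. The controller that is optimal for $J^0_T$ therefore achieves $\mathbb E_\sigma\|x_T\|^2\le c_2\zeta^T\|x_0\|^2$ against every strategy.

Use this controller with terminal cost $J_0$ or $J^0_m$, each of which is at most $c_1\|x\|^2$. It follows that both $J_T$ and $J^0_{T+m}$ lie between $J^0_T$ and $J^0_T+c_1c_2\zeta^T\|x\|^2$. Letting $m\to\infty$ proves (a).

For (b) and (c), the inequality $1/r<\Gamma$ provides $\mathbf A$ with $\rho_{\rm f}(\mathbf A)>\hat\rho(\mathbf A)/r$. Scale it so that

$$\hat\rho(\mathbf A)<r,\qquad\rho_{\rm f}(\mathbf A)>1.$$

(b) Take $B_i=0$, $C_i=\begin{bmatrix}I\\0\end{bmatrix}$ and $D_i=\begin{bmatrix}0\\1\end{bmatrix}$. The gains $K_i=0$ and $G_i=[-A_i\ \ 0]$ verify the hypotheses. The CAREs reduce to coupled Lyapunov equations. These have positive semidefinite solutions because $\hat\rho(\mathbf A)<1$, and the associated gains are zero. However, the cost includes $\|x_{T-1}\|^2$, so

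$$\max_{\|x\|=1,i}J_T(x,i)\ge\rho_{\rm f}(\mathbf A)^{T-1}.$$

(c) Take $B_i=D_i=I$ and $C_i=0$. The gains $K_i=-A_i$ and $G_i=0$ verify the hypotheses. Zero is a stabilizing solution of the CAREs, and $J^0_T\equiv0$.

Let $Z_i=I$ and $\delta_T=\max_{\|x\|=1,i}J_T(x,i)$. The seminorm $\sqrt{\mathcal E_iJ_T}$ is at most $\sqrt{\delta_T}\|\cdot\|$. The triangle and Cauchy–Schwarz inequalities give

$$(\mathcal E_iJ_T)(A_ix)\le(1+\delta_T)\big[\|u\|^2+(\mathcal E_iJ_T)(A_ix+u)\big].$$

Hence $J_{T+1}(x,i)\ge(1+\delta_T)^{-1}(\mathcal E_iJ_T)(A_ix)$. Iterating,

$$\delta_T\ge\rho_{\rm f}(\mathbf A)^T\prod_{k<T}(1+\delta_k)^{-1}.$$

If $J_T\to0$ pointwise, then $\delta_T\to0$, because each $\sqrt{J_T(\cdot,i)}$ is a seminorm on a fixed finite-dimensional space. The right side would then diverge, a contradiction. ∎

Lemma 1 and Theorem 2 of [1] assert boundedness and convergence with $r=1$. For the costs (3), part (b) contradicts them whenever $\Gamma>1$, and part (a) gives the largest thresholds that restore convergence for all plants. We do not claim that $J_\infty$ equals the value of the vertex CAREs. The stability results for schedules in [3], [4] are unaffected.

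## VI. ILLUSTRATIVE EXAMPLE

Consider the memoryless polytope on two modes in which the probability of mode 1 lies in $[1-p,p]$, where $1/2<p<1$. By symmetry and convexity, the uniform $q$ is optimal in (11). Thus

$$\Gamma=\inf_{0<s\le1}(2p)^{1-s}\left(1+\Big(\frac{1-p}p\Big)^{1/s}\right)^{s}.$$

Some rounded values are shown below.

| $p$ | 0.55 | 0.60 | 0.75 | 0.80 | 0.90 |
|---|---|---|---|---|---|
| Gap $\Gamma$ | 1.10 | 1.18 | 1.29 | 1.25 | 1.11 |
| JSR threshold $1/\Gamma$ | 0.91 | 0.85 | 0.78 | 0.80 | 0.90 |

A three-dimensional plant already shows that the threshold $1$ fails. It repeats a two-stage example from the risk literature [6], [9, Example 2.1]. Take $p=3/4$, $a=(3/2)^{1/4}$ and

$$A_1=a\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad A_2=a\begin{bmatrix}0&0&1\\0&0&0\\1&0&0\end{bmatrix},$$

with $B_i,C_i,D_i$ as in the proof of Theorem 4(b). From $x_0=(1,0,0)^\top$, the state remains nonzero as long as the modes arrive in equal pairs. The other two basis vectors are mapped to $ax_0$ or $0$ in one step.

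A schedule makes a pair equal with probability at most $9/16+1/16=5/8$, apart from the first pair. So $\hat\rho=\sqrt{15/16}<1$, and the plant meets the hypotheses of [1]. For $\theta_0=1$, the larger of the two vertex CARE costs is

$$(1+a^2)\Big(1+\frac{9/8}{1-15/16}\Big)=19\big(1+\sqrt{3/2}\big)\approx42.27.$$

A strategy makes each pair equal with probability $3/4$. Therefore $J_{2k+1}(x_0,1)\ge(9/8)^k\to\infty$.

By contrast, the economic example of [1] has enough margin. There $N=3$, so $\Gamma\le3$. One of its reported gains has JSR below $0.051$, and its output matrices have full column rank, so Theorem 4(a) applies.

## VII. CONCLUSIONS

For every polytope containing an irreducible aperiodic TPM, we found the exact worst-case loss incurred when a JSR certificate is used against state-dependent transition probabilities. Its reciprocal is the sharp stabilizability and detectability threshold for convergence of the min–max recursion with positive definite control weights. For rectangular polytopes the threshold is never below $1/\sqrt N$.

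The plants in our lower bound have unbounded dimension, and the best constant at a fixed dimension remains open. It is also open whether a formula as simple as (10) exists for general polytopes.
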